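\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp Conditions for the Convergence of Alternating Least Squares\\
to the Best Low Multilinear Rank Approximation of Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating least squares (ALS) is a standard way to compute low multilinear rank
approximations. Xiao, Yang and Li showed that ALS for a single matricization is locally
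q-linear convergent with ratio $\sigma_{r+1}^2/\sigma_r^2$, but the tensor assembled from the
limits is only quasi-optimal. In this paper, we extend their theorem to the full problem for
tensors of any order $N$. We define a computable number $\kappa$ that equals
$\sigma_{r+1}/\sigma_r$ for matrices. A stationary point with $\kappa<1$ is the unique best
approximation, and ALS converges to it locally with ratio at most $\kappa^{N/(N-1)}$. The
threshold and the exponent are optimal for every $N$. We then give a nonlocal result. Let
$\sigma$ be the smallest retained singular value of the matricizations. If the optimal error is
below $\sigma/\sqrt3$, then ALS converges q-linearly to the best approximation from every initial
guess with error at most $\sigma/\sqrt2$, and the sequentially truncated HOSVD is such a guess.
The bound on the ratio is independent of the order, the dimensions and the ranks, and the
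constant $1/\sqrt3$ is optimal. The results also hold for higher-order orthogonal iteration.

\smallskip\noindent\textbf{Keywords} Low multilinear rank approximation $\cdot$ Alternating
least squares $\cdot$ Convergence region $\cdot$ Global optimality
\end{abstract}

\section{Introduction}

The Tucker format is widely used to compress multiway data in signal processing, statistics and
scientific computing. Given $\A\in\mathbb R^{I_1\times\cdots\times I_N}$ with $N\ge2$, the basic
task is
\begin{equation}\label{prob}
\min_{\B\in\mathbb M}\|\A-\B\|,
\end{equation}
where $\|\cdot\|$ is the Frobenius norm and $\mathbb M$ is the set of tensors of multilinear rank
at most $(R_1,\dots,R_N)$. The problem is NP-hard already for $N=3$ and rank one \cite{HL}.
Non-iterative methods, namely the truncated HOSVD and its sequential version $st$-HOSVD
\cite{VVM}, solve it up to a factor $\sqrt N$. Iterative methods refine their output. The best
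known are the ALS method of Kroonenberg and de Leeuw \cite{KdL} and higher-order orthogonal
iteration (HOOI) \cite{LMV}. In the worst case, the factor $\sqrt N$ is tight even for HOOI
\cite{FG}.

Xiao, Yang and Li \cite{XYL} replaced each SVD in the non-iterative methods by matrix ALS. Their
main theorem assumes that the singular values of the factors stay uniformly bounded and that the
initial guess is near the solution. It gives q-linear convergence with ratio
$\sigma_{r+1}^2/\sigma_r^2$. They also give a convergence region, and an error bound for the tensor
that keeps the factor $\sqrt N$. The matrix case is well understood: ALS is subspace iteration
\cite{STT,ORU1}, so it converges from almost every initial guess, and overrelaxation improves its
local ratio \cite{ORU2}.

For $N\ge3$, the earlier results fall into four groups.
\begin{itemize}
\item Convergence of HOOI and ALS to stationary points is studied in \cite{Xu,LWY}. Such points
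need not solve \eqref{prob}.
\item Local linear convergence of alternating methods follows from a nondegenerate Hessian, since
the linearization is a block Gauss--Seidel iteration \cite{ZG,RU,ORU2}. The ratio is then given
implicitly as a spectral radius.
\item For a low rank signal plus noise, HOOI contracts toward the signal down to the noise level
\cite{ZX,LRYZ}. These results concern estimation of the signal rather than \eqref{prob}. They
measure the noise in other norms, and their constants depend on the order.
\item For rank one, the critical radius computed by Kuriki and Takemura \cite{KT} tells when a
stationary point must be optimal. Its limit as $N\to\infty$ is the fidelity threshold $2/3$ of
Bakshi et al.\ \cite{Bak}. These are the closest antecedents of our constants.
\end{itemize}

In this paper, we prove a counterpart for \eqref{prob} itself of each theorem of \cite{XYL}.
Theorem~\ref{t1} gives an explicit gap condition and ratio for all orders and ranks. Its case
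$N=2$ is the main theorem of \cite{XYL}. Theorem~\ref{t2} gives a convergence region and a
nonasymptotic ratio that do not deteriorate with $N$. Theorem~\ref{t3} shows that $st$-HOSVD,
exact or computed by ALS, lies in that region. Hence the factor $\sqrt N$ becomes $1$ whenever the
optimal error is below $\sigma/\sqrt3$, and this fails for every larger constant. To our
knowledge, no sharp condition for these methods to solve \eqref{prob} was known for general
multilinear ranks.

Sec.~\ref{s2} fixes the notation. Sec.~\ref{s3} states the algorithm and the convergence theorems.
Sec.~\ref{s4} treats the initial guess, the error and the cost. Sec.~\ref{s5} proves sharpness, and
Sec.~\ref{s6} concludes. The three theorems are proved in the appendices.

\section{Notations and Nomenclatures}\label{s2}

The main symbols are listed below. We assume throughout that $\sigma>0$.
\begin{center}
\begin{tabular}{c|l}
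\hline
Symbols & Notations\\ \hline
$\mathcal X_{(n)}$, $\times_n$ & mode-$n$ matricization and mode-$n$ product\\
$\|\cdot\|$, $\|\cdot\|_2$, $\ip{\cdot}{\cdot}$ & Frobenius norm, spectral norm, Frobenius inner product\\
$\mathcal R(X)$, $\sigma_j(X)$ & column space and $j$th largest singular value\\
$\sigma$ & $\min_n\sigma_{R_n}(\A_{(n)})$\\
$e_*$ & $\min_{\B\in\mathbb M}\|\A-\B\|^2/\sigma^2$\\ \hline
\end{tabular}
\end{center}

The letters $P_n$ and $Q_n$ denote orthogonal projectors of rank $R_n$ on $\mathbb R^{I_n}$. They
act on tensors by $P_n\mathcal X=\mathcal X\times_nP_n$, and projectors of different modes commute.
We write $P=P_1\cdots P_N$ and $P_{<n}=P_1\cdots P_{n-1}$, and define $P_{\le n}$, $P_{>n}$ and
$P_{\ne n}$ likewise. Since $\mathbb M$ is closed, \eqref{prob} has a solution, and every solution
has the form $P\A$.

For $\B=P\A$, the residual has the orthogonal decomposition \cite{VVM}
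\begin{equation}\label{dec}
\Z=\A-\B=\sum_{n=1}^N\Y_n,\qquad \Y_n=(I-P_n)P_{<n}\A .
\end{equation}
Put $Y_n=(\Y_n)_{(n)}$ and $s_n=\sigma_{R_n}(\B_{(n)})$, and let $V_n$ be the orthogonal projector
onto the row space of $\B_{(n)}$. Suppose that all $s_n>0$. The tangent space $\mathbb T$ at $\B$ is
the orthogonal sum of the range of $P$ and the $N$ spaces $\{\B\times_nT:\ T=(I-P_n)TP_n\}$. The
components of $\Z$ in these spaces are $0$ and $(I-P_n)\A_{(n)}V_n=Y_nV_n$. Thus the projection of
$\Z$ onto $\mathbb T$ has norm
\[
\gamma(\B)=\Big(\sum_n\|Y_nV_n\|^2\Big)^{1/2}.
\]
We call $\B=P\A$ \emph{stationary} if all $s_n>0$ and $\gamma(\B)=0$.

We use principal vectors in the following form. Two subspaces of equal dimension have orthonormal
bases $\{p_a\}$ and $\{p_a\cos\theta_a+q_a\sin\theta_a\}$ with $\theta_a\in[0,\pi/2]$. The vectors
$q_a$ with $\theta_a>0$ are orthonormal and orthogonal to the first subspace.

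\begin{lem}\label{l1}
If $\B=P\A$, then $s_n^2\ge\sigma^2-\|\A-\B\|^2$ for every $n$.
\end{lem}
\begin{proof}
Let $A=\A_{(n)}$, $B=\B_{(n)}$ and $C=(P_{\ne n}\A)_{(n)}$. Then
$AA^T=CC^T+(A-C)(A-C)^T$ and $C^TC=B^TB+(C-B)^T(C-B)$. Apply Weyl's inequality to both identities
and use $\|A-C\|^2+\|C-B\|^2=\|A-B\|^2$.
\end{proof}

\section{Alternating Least Squares for Tensors of Arbitrary Order}\label{s3}

The matrix method of \cite{XYL} repeats $R\leftarrow A^TL(L^TL)^{-1}$ and
$L\leftarrow AR(R^TR)^{-1}$. Algorithm~\ref{alg} takes one such step in each mode in turn, with the
other modes compressed. Up to the choice of bases, it is the method of \cite{KdL}.

\begin{algorithm}[ht]
\caption{ALS for problem \eqref{prob}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Tensor $\A$, matrices $U_n\in\mathbb R^{I_n\times R_n}$ with orthonormal columns
\FOR{sweeps $k=1,2,\dots$}
\FOR{$n=1,\dots,N$}
\STATE $C\leftarrow$ mode-$n$ matricization of $\A$ multiplied by $U_m^T$ in all modes $m\ne n$
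\STATE $R\leftarrow C^TU_n$,\quad $L\leftarrow CR(R^TR)^{-1}$
\STATE $U_n\leftarrow$ an orthonormal basis of $\mathcal R(L)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

With $Q_n=U_nU_n^T$, we write $\B_k=Q\A$ for the approximation after $k$ sweeps, and
$e_k=\|\A-\B_k\|^2/\sigma^2$. HOOI is obtained by taking the $R_n$ leading left singular vectors
of $C$ in place of lines 4 and 5.

For a stationary point, define
\begin{equation}\label{kappa}
\rho_n=\frac{\|Y_n\|_2}{s_n},\qquad d=\#\{n:\rho_n\neq0\},\qquad
\kappa=\Big(\frac{2d}{d+1}\sum_{n=1}^N\rho_n^2\Big)^{1/2}.
\end{equation}
The number $\kappa$ enters the analysis through one elementary inequality.

\begin{lem}\label{l2}
For $u_1,\dots,u_{N+1}\ge0$,
\[
2\sum_{n=1}^N\rho_n\Big(u_n\sum_{m>n}u_m\Big)^{1/2}\le\kappa\sum_{m=1}^{N+1}u_m .
\]
\end{lem}
\begin{proof}
Cut the list $u_1,\dots,u_{N+1}$ after each $n$ with $\rho_n\ne0$, and let $v_0,\dots,v_d$ be the
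sums of the pieces. Then
\[
\sum_{n:\rho_n\ne0}u_n\sum_{m>n}u_m\le\sum_{i<j}v_iv_j\le\frac{d}{2(d+1)}\Big(\sum_iv_i\Big)^2,
\]
and the Cauchy--Schwarz inequality gives the claim.
\end{proof}

\begin{thm}\label{t1}
Let $\B=P\A$ be stationary with $\kappa<1$.
\begin{enumerate}
\item[(a)] $\B$ is the unique solution of \eqref{prob}. For every $\B'\in\mathbb M$,
\[
\|\A-\B'\|^2-\|\A-\B\|^2\ge(1-\kappa)\|\B'-\B\|^2 .
\]
\item[(b)] One sweep of Algorithm~\ref{alg}, or of HOOI, is a smooth map of the projectors near
its fixed point $(P_1,\dots,P_N)$. Its derivative there has spectral radius at most
$\kappa^{N/(N-1)}$. Hence, for every $\varepsilon>0$, the projectors converge locally q-linearly in
a suitable norm, with ratio at most $\kappa^{N/(N-1)}+\varepsilon$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{aA}. The condition involves only spectral norms of the residual, and
it can be evaluated at the stationary point to certify global optimality.

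\begin{rmk}
Let $N=2$ and $R_1=R_2=r$. Algorithm~\ref{alg} alternates between $\mathcal R(AU_2)$ and
$\mathcal R(A^TU_1)$, which are the subspaces generated by the matrix method. At the truncated SVD,
$Y_2=0$ and $\kappa=\sigma_{r+1}/\sigma_r$. So part (b) becomes Theorem~1 of \cite{XYL}, with the
same gap condition and the same ratio $\sigma_{r+1}^2/\sigma_r^2$. For rank one, the threshold in
part (a) is that of \cite{KT}.
\end{rmk}

The next theorem replaces the unspecified neighborhood by an explicit region. In this region the
boundedness of the factors, which is a hypothesis in \cite{XYL}, holds automatically.

\begin{thm}\label{t2}
Suppose that $\delta=1-3e_*>0$, that is, the optimal error is less than $\sigma/\sqrt3$. Then
\eqref{prob} has a unique solution $\B_*$, which is stationary with
$\kappa^2\le2e_*/(1-e_*)<1$. For every initial guess with
\begin{equation}\label{region}
\|\A-\B_0\|\le\sigma/\sqrt2,
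\end{equation}
Algorithm~\ref{alg} and HOOI are well defined, and for all $k\ge0$,
\begin{equation}\label{rate}
e_{k+1}-e_*\le\frac{480e_{k+1}}{\delta+480e_{k+1}}\,(e_k-e_*)\le\frac{240}{240+\delta}\,(e_k-e_*).
\end{equation}
Moreover, $\|\B_k-\B_*\|^2\le\sigma^2(e_k-e_*)/(1-\kappa)$. In line 4, the singular values of $L$
lie in $[1,\sqrt2]$ and those of $R$ lie in $[\sigma/\sqrt2,\|\A\|]$.
\end{thm}

The proof is in Appendix~\ref{aB}. Since $\B_k\to\B_*$, the better ratio of Theorem~\ref{t1}
applies asymptotically. The hypothesis $\delta>0$ is confirmed as soon as some $e_k<1/3$ is
observed.

\section{Computational Cost and Error Analysis}\label{s4}

It remains to find an initial guess satisfying \eqref{region}. The standard bound for $st$-HOSVD is
$e_0\le Ne_*$, which guarantees \eqref{region} only when $e_*\le1/(2N)$. We show that the factor
$N$ is not needed.

For $n=1,\dots,N$, let $M_n=(Q_{<n}\A)_{(n)}$ and let $Q_n$ be any projector with
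\begin{equation}\label{tol}
\|(I-Q_n)M_n\|^2\le\sum_{j>R_n}\sigma_j(M_n)^2+\eta_n^2\sigma^2,\qquad \eta_n\ge0.
\end{equation}
Exact $st$-HOSVD is the case $\eta_n=0$. Positive tolerances allow $Q_n$ to be computed by matrix
ALS, as in \cite{XYL}.

\begin{thm}\label{t3}
Suppose that $e_*<1/3$ and $\eta=\sum_n\eta_n\le1/72$. Then $\B_0=Q\A$ satisfies
\[
e_0\le1-\sqrt{1-2e_*-6\eta}<\tfrac12 .
\]
Furthermore, $\sigma_{R_n+1}(M_n)^2/\sigma_{R_n}(M_n)^2<1/2$ for every $n$.
\end{thm}

The proof is in Appendix~\ref{aC}. The last assertion says that matrix ALS has ratio below $1/2$ on
each $M_n$.

For $\eta=0$, the theorem gives $e_0\le2e_*/(1+\sqrt{1-2e_*})\le(3-\sqrt3)e_*$. Combining this with
\eqref{rate}, $st$-HOSVD followed by $k$ sweeps satisfies
\[
\|\A-\B_k\|^2\le\big(1+(2-\sqrt3)\exp(-k\delta/241)\big)\,\|\A-\B_*\|^2 .
\]
Therefore $O(\delta^{-1}\log(1/\varepsilon))$ sweeps give a $(1+\varepsilon)$-optimal approximation,
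with an absolute implied constant. A sweep uses $O(N^2)$ mode products and costs at most
$O(N^2\max_nR_n\prod_mI_m)$ operations.

\section{Extremal Examples}\label{s5}

A single family shows that the thresholds and the exponent are best possible.

\begin{prop}
\begin{enumerate}
\item[(i)] For every $N\ge2$ and $c>1$, there is a stationary point with $\kappa=c$ that is not a
local minimizer.
\item[(ii)] For every $N\ge2$ and $c\in(0,1)$, there is a stationary point with $\kappa=c$ at which
the spectral radius in Theorem~\ref{t1}(b) is at least $(\kappa/(N-1))^{N/(N-1)}$.
\item[(iii)] For every $c>1/\sqrt3$, there is a tensor whose best approximation is not unique, and
whose $st$-HOSVD has error below $c\sigma$ and is a nonoptimal fixed point of Algorithm~\ref{alg}
and of HOOI.
\end{enumerate}
\end{prop}
\begin{proof}
Let $I_n=2$ and $R_n=1$, with indices in $\{0,1\}$. Let $\A$ have entry $1$ at $(0,\dots,0)$, entry
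$z>0$ at each multi-index with exactly two ones, and zeros elsewhere. Let $\B$ keep only the first
entry. It is stationary, with $\rho_n^2=(N-n)z^2$, $d=N-1$ and $\kappa=(N-1)z$.

(i) For $x=(1,t)^T/\sqrt{1+t^2}$,
\[
\ip{\A}{x^{\otimes N}}=\frac{1+\binom N2zt^2}{(1+t^2)^{N/2}}=1+\frac N2(\kappa-1)t^2+O(t^4).
\]
So $\B$ is not a local minimizer when $\kappa>1$.

(ii) By \eqref{lin} below, the linearized sweep is
$t_n^+=z\sum_{m<n}t_m^++z\sum_{m>n}t_m$. For $\kappa<1$, the equation
$z\sum_{j=1}^{N-1}\mu^{-j}=1$ has a root $\mu\in(0,1)$, and $\mu^{N-1}\ge z$. The vector
$t_n=\mu^n$ is an eigenvector with eigenvalue $\mu^N\ge z^{N/(N-1)}$.

(iii) Take $1<\kappa^2<N-1$. At each stage of $st$-HOSVD, the two rows of the matricization are
orthogonal by parity. Row $0$ has squared norm at least $1$, and row $1$ has squared norm at most
$(N-1)z^2<1$. Hence $st$-HOSVD returns $\B$, which both iterations fix and which is not optimal by
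(i). Also,
\[
\frac{\|\A-\B\|^2}{\sigma^2}=\frac{\kappa^2N}{2(N-1)+\kappa^2(N-2)}\longrightarrow\frac13
\qquad(\kappa\downarrow1,\ N\to\infty).
\]
Finally, $\A$ is invariant under $\operatorname{diag}(1,-1)$ applied in all modes. A unique best
approximation would be invariant too, so its factors would be coordinate vectors. Since $z<1$, it
could then be no better than $\B$, a contradiction.
\end{proof}

\section{Conclusions}\label{s6}

We extended the q-linear convergence theorem for ALS from matrices to tensors of every order, with
the best approximation as the limit. The matrix ratio $\sigma_{r+1}^2/\sigma_r^2$ is the case $N=2$
of $\kappa^{N/(N-1)}$. When the optimal error is below $\sigma/\sqrt3$, $st$-HOSVD followed by ALS
or HOOI solves \eqref{prob} at a rate independent of the size and order of the tensor.

The constant $1/\sqrt3$ is optimal among constants independent of $N$. We have not determined the
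best constant for each fixed $N$, and we do not claim that the radius $\sigma/\sqrt2$ or the number
$240$ is optimal. Extensions to the tensor train and hierarchical Tucker formats are left for future
work.

\begin{thebibliography}{99}\small
\bibitem{Bak} A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell,
E. Tang, Learning the closest product state, STOC (2025).
\bibitem{LMV} L. De Lathauwer, B. De Moor, J. Vandewalle, On the best rank-1 and
rank-$(R_1,\dots,R_N)$ approximation of higher-order tensors, SIAM J. Matrix Anal. Appl. 21 (2000).
\bibitem{FG} M. Fahrbach, M. Ghadiri, A tight lower bound for the approximation guarantee of
higher-order singular value decomposition, preprint (2025).
\bibitem{HL} C. Hillar, L.-H. Lim, Most tensor problems are NP-hard, J. ACM 60 (2013).
\bibitem{KdL} P. Kroonenberg, J. de Leeuw, Principal component analysis of three-mode data by means
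of alternating least squares algorithms, Psychometrika 45 (1980).
\bibitem{KT} S. Kuriki, A. Takemura, Tail probabilities of the maxima of multilinear forms and their
applications, Ann. Statist. 29 (2001).
\bibitem{LWY} R.-C. Li, L. Wang, M. Yang, Convergence analysis of two alternating iterative schemes
for Tucker decomposition, arXiv:2605.17793 (2026).
\bibitem{LRYZ} Y. Luo, G. Raskutti, M. Yuan, A. Zhang, A sharp blockwise tensor perturbation bound
for orthogonal iteration, J. Mach. Learn. Res. 22 (2021).
\bibitem{ORU1} I. Oseledets, M. Rakhuba, A. Uschmajew, Alternating least squares as moving subspace
correction, SIAM J. Numer. Anal. 56 (2018).
\bibitem{ORU2} I. Oseledets, M. Rakhuba, A. Uschmajew, Local convergence of alternating low-rank
optimization methods with overrelaxation, arXiv:2111.14758 (2021).
\bibitem{Pol} B. Polyak, Gradient methods for the minimisation of functionals, USSR Comput. Math.
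Math. Phys. 3 (1963).
\bibitem{RU} T. Rohwedder, A. Uschmajew, On local convergence of alternating schemes for
optimization of convex problems in the tensor train format, SIAM J. Numer. Anal. 51 (2013).
\bibitem{STT} A. Szlam, A. Tulloch, M. Tygert, Accurate principal component analysis via a few
iterations of alternating least squares, arXiv:1603.01765 (2016).
\bibitem{VVM} N. Vannieuwenhoven, R. Vandebril, K. Meerbergen, A new truncation strategy for the
higher-order singular value decomposition, SIAM J. Sci. Comput. 34 (2012).
\bibitem{Var} R. Varga, Matrix Iterative Analysis, Prentice-Hall (1962).
\bibitem{XYL} C. Xiao, C. Yang, M. Li, Efficient alternating least squares algorithms for low
multilinear rank approximation of tensors, arXiv:2004.02583 (2020).
\bibitem{Xu} Y. Xu, On the convergence of higher-order orthogonal iteration, Linear Multilinear
Algebra 66 (2018).
\bibitem{ZX} A. Zhang, D. Xia, Tensor SVD: statistical and computational limits, IEEE Trans. Inform.
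Theory 64 (2018).
\bibitem{ZG} T. Zhang, G. Golub, Rank-one approximation to high order tensors, SIAM J. Matrix Anal.
Appl. 23 (2001).
\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{t1}}\label{aA}

\paragraph{Part (a).}
Let $\Delta=\B'-\B$. Since $\ip{\Z}{\B}=0$,
\begin{equation}\label{exc}
\|\A-\B'\|^2-\|\Z\|^2=\|\Delta\|^2-2\sum_n\ip{\Y_n}{\B'}.
\end{equation}
Put $u_n=\|(I-P_n)P_{<n}\Delta\|^2$ for $n\le N$, and $u_{N+1}=\|P\Delta\|^2$. Then
$\sum_mu_m=\|\Delta\|^2$ and $\sum_{m>n}u_m=\|P_{\le n}\Delta\|^2$.

Fix $n$. The columns of $M=(P_{<n}\B')_{(n)}$ lie in a subspace of dimension $R_n$. Using the
principal vectors of $\mathcal R(P_n)$ and this subspace, write
\[
\B_{(n)}=\sum_ap_ab_a^T,\qquad M=\sum_a(p_a\cos\theta_a+q_a\sin\theta_a)m_a^T .
\]
We have $\|b_a\|\ge s_n$ and $p_a^TY_n=0$, and stationarity gives $Y_nb_a=0$. Also,
\[
u_n=\sum_a\|m_a\|^2\sin^2\theta_a,\qquad \sum_{m>n}u_m=\sum_a\|m_a\cos\theta_a-b_a\|^2 .
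\]
Computing the area of a parallelogram in two ways gives
$\|b_a\|\dist(m_a,\mathbb Rb_a)=\|m_a\|\dist(b_a,\mathbb Rm_a)$. Therefore
\[
\|Y_nm_a\|\le\|Y_n\|_2\dist(m_a,\mathbb Rb_a)\le\rho_n\|m_a\|\,\|m_a\cos\theta_a-b_a\| .
\]
By Cauchy--Schwarz,
\[
\ip{\Y_n}{\B'}=\ip{Y_n}{M}=\sum_a\sin\theta_a\,q_a^TY_nm_a
\le\rho_n\Big(u_n\sum_{m>n}u_m\Big)^{1/2}.
\]
Lemma~\ref{l2} and \eqref{exc} prove (a).

\paragraph{Part (b).}
Describe a subspace near $\mathcal R(P_m)$ as $\mathcal R(P_m+T_m)$, where $T_m=(I-P_m)T_mP_m$. To
first order, its projector is $Q_m=P_m+T_m+T_m^T$, and $Q\A=\B+\dot\B$ with
\[
\dot\B=\sum_m\B\times_mT_m+\sum_mP(\Z\times_mT_m^T).
\]
The ALS update in mode $n$ returns the column space of $H=CC^TQ_n=\A_{(n)}(Q\A)_{(n)}^T$, a matrix
of rank at most $R_n$. At $Q=P$, stationarity gives $H=\B_{(n)}\B_{(n)}^T$. So the update is smooth
near $P$ and fixes it. The new coordinate solves $T_n^+P_nHP_n=(I-P_n)HP_n$, whose linearization is
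\[
T_n^+\B_{(n)}\B_{(n)}^T=(I-P_n)\Z_{(n)}\dot\B_{(n)}^TP_n .
\]
Take the inner product with an arbitrary $S=(I-P_n)SP_n$. The linearized sweep is then
\begin{equation}\label{lin}
\ip{\B\times_nS}{\B\times_nT_n^+}=\sum_{m<n}a_{nm}(S,T_m^+)+\sum_{m\ge n}a_{nm}(S,T_m),
\end{equation}
where
\[
a_{nm}(S,T)=\mathbf 1_{m\ne n}\ip{\Z}{\B\times_nS\times_mT}+\ip{P(\Z\times_nS^T)}{P(\Z\times_mT^T)} .
\]

For HOOI, note that $\mathcal R(P_n)$ is invariant under $CC^T$ at $Q=P$. It is strictly dominant,
because $\|(I-P_n)C\|_2\le\|Y_n\|_2\le\kappa s_n<s_n$. So this update is also smooth and fixes $P$.
The new subspace equals $\mathcal R(CC^TQ_n^+)$, and hence \eqref{lin} holds with $T_n^+$ in place
of $T_n$ in the term $m=n$.

Let $\lambda\ne0$ be an eigenvalue of the linearized sweep, with complex eigenvector $(T_m)$. All
pairings are extended bilinearly. As in the theory of cyclic matrices \cite{Var}, choose $\mu$ with
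$\mu^N=\lambda$ and write $T_m=\mu^mS_m$. Put
\[
z_n=\|\B\times_nS_n\|,\quad c_n=\|P(\Z\times_nS_n^T)\|,\quad
w_{nm}=|\ip{\Z}{\B\times_n\bar S_n\times_mS_m}|=w_{mn}.
\]
Take $S=\bar S_n$ in \eqref{lin} and divide by $\lambda\mu^n$:
\[
z_n^2=\sum_{m<n}\mu^{m-n}a_{nm}(\bar S_n,S_m)+\sum_{m\ge n}\mu^{m-n-N}a_{nm}(\bar S_n,S_m).
\]
Let $t=\max\{1,|\lambda|^{-(N-1)/N}\}$. The coefficients with $m\ne n$ have modulus at most $t$. The
one with $m=n$, which is $1$ for HOOI, has modulus at most $t^2$. With $\xi=t\sum_nc_n$, summation
over $n$ gives $\sum_nz_n^2\le2t\sum_{n<m}w_{nm}+\xi^2$. Equivalently,
\begin{equation}\label{eig}
\sum_nz_n^2+\xi^2\le2t\sum_n\Big(\sum_{m>n}w_{nm}+c_n\xi\Big).
\end{equation}

The tensor $\mathcal X_n=\Y_n\times_n\bar S_n^T$ has norm at most
$\|Y_n\|_2\|S_n\|\le\rho_nz_n$. It satisfies $c_n=\|P\mathcal X_n\|$, and
$w_{nm}=|\ip{\mathcal X_n}{\B\times_mS_m}|$ for $m>n$. The tensors $\B\times_mS_m$ are orthogonal to
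each other and to the range of $P$. By the inequalities of Bessel and Cauchy--Schwarz,
\[
\sum_{m>n}w_{nm}+c_n\xi\le\rho_nz_n\Big(\sum_{m>n}z_m^2+\xi^2\Big)^{1/2}.
\]
Insert this in \eqref{eig} and apply Lemma~\ref{l2} with $u_n=z_n^2$ and $u_{N+1}=\xi^2$. We obtain
$t\kappa\ge1$. Since $\kappa<1$, this forces $t>1$ and $|\lambda|\le\kappa^{N/(N-1)}$.

Finally, choose a norm in which the derivative has norm at most $\kappa^{N/(N-1)}+\varepsilon/2$.
Differentiability gives the asserted contraction near the fixed point. \qed

\section{Proof of Theorem \ref{t2}}\label{aB}

We follow the classical pattern of combining a gradient inequality \cite{Pol} with a decrease
estimate. The task is to obtain both on the whole region \eqref{region}, with constants free of $N$.
Scale $\A$ so that $\sigma=1$. For $\tau>0$, write $w=w(\tau)=1-\exp(-\tau)$.

\begin{lem}\label{l3}
Let $\B=P\A$ have $s_n\ge s>0$ for all $n$, and let $\B'\in\mathbb M$. Put $D=\|\B'-\B\|^2$ and
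$\nu=\dist(\B'-\B,\mathbb T)$. Then, for $x\ge0$ and $c>0$,
\[
2x\nu-cD\le\sup_{\tau>0}\Big\{\frac{x^2w}{c}-cs^2\Big(1-\frac w\tau\Big)\Big\}.
\]
\end{lem}
\begin{proof}
In each mode $n$, take the principal vectors of $\mathcal R(P_n)$ and of an $R_n$-dimensional space
containing $\mathcal R(\B'_{(n)})$. Index them by $\omega=(n,a)$. Since $D$ and $\nu$ are continuous
in $\B'$, we may assume that all angles are below $\pi/2$. Let $t_\omega=\tan\theta_\omega$ and
$\tau=\sum_\omega t_\omega^2$. If $\tau=0$, then $\nu=0$, and the claim holds because the supremum is
nonnegative. So let $\tau>0$, and write
\[
\B=\sum_ib_i\bigotimes_np_{n,i_n},\qquad
\B'=\sum_iy_i\bigotimes_n(p_{n,i_n}+t_{n,i_n}q_{n,i_n}).
\]
For $\omega=(n,a)$, let $b_\omega$ and $y_\omega$ be the slices $i_n=a$ of the two cores. Put
\[
h=\|y-b\|^2,\qquad\beta_\omega=\|b_\omega\|\ge s,\qquad
\alpha_\omega=\ip{y_\omega}{b_\omega}/\beta_\omega,
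\]
and let $\mathbb E$ denote the average over $\omega$ with weights $t_\omega^2/\tau$.

The tensors $\B\times_n(q_\omega p_\omega^T)/\beta_\omega$ with $t_\omega>0$ are orthonormal, lie in
$\mathbb T$, and are orthogonal to the range of $P$. Their inner products with $\B'-\B$ are
$t_\omega\alpha_\omega$. Since $\|P(\B'-\B)\|^2=h$,
\begin{equation}\label{tan}
D-\nu^2\ge h+\tau\,\mathbb E\alpha^2 .
\end{equation}

By convexity, $\exp(v)-1\le v(\exp(\tau)-1)/\tau$ for $0\le v\le\tau$. Hence
\[
D-h=\sum_iy_i^2\Big(\prod_n(1+t_{n,i_n}^2)-1\Big)\le(\exp(\tau)-1)\,\mathbb E\|y_\omega\|^2 .
\]
Moreover,
$\|y_\omega\|^2=\|y_\omega-b_\omega\|^2+\alpha_\omega^2-(\beta_\omega-\alpha_\omega)^2$, and the
first term on the right is at most $h$. Thus
\[
(1-w)D\le h+w\,\mathbb E[\alpha^2-(\beta-\alpha)^2].
\]
Subtract this from \eqref{tan} and minimize over $\alpha$, using $\tau>w$:
\[
wD-\nu^2\ge\mathbb E\big[(\tau-w)\alpha^2+w(\beta-\alpha)^2\big]\ge s^2w\Big(1-\frac w\tau\Big).
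\]
So $D\ge\nu^2/w+s^2(1-w/\tau)$. The claim follows from $2x\nu-c\nu^2/w\le x^2w/c$.
\end{proof}

\begin{lem}\label{l4}
If $\delta>0$, $\B=P\A$ and $e=\|\A-\B\|^2\le1/2$, then $e-e_*\le40\gamma(\B)^2/\delta$.
\end{lem}
\begin{proof}
We use two scalar inequalities, valid for all $\tau>0$:
\begin{equation}\label{scal}
1-\frac w\tau\ge\frac w2,\qquad \varphi(\tau):=w-1+\frac w\tau\le\frac3{10}.
\end{equation}
The first is the trapezoidal bound for $\int_0^\tau\exp(-v)\,dv$. For the second, $\varphi$ is
positive and tends to zero at $0$ and at $\infty$. At its maximum, $\exp(\tau)=1+\tau+\tau^2$ and
$\varphi=1/(1+\tau+1/\tau)$. The function $(\exp(\tau)-1-\tau)/\tau^2$ is increasing, and
$\exp(1.77)<5.88<1+1.77+1.77^2$. So the maximizer exceeds $1.77$, which gives
$\tau+1/\tau>7/3$ and $\varphi<3/10$.

Apply Lemma~\ref{l3} to a best approximation $\B'$, with $x=\sqrt e$ and $c=1-\delta/4$. By
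Lemma~\ref{l1}, we may take $s^2=1-e$. Splitting $\B'-\B$ along $\mathbb T$ and its orthogonal
complement gives
\begin{equation}\label{pl}
e-e_*=2\ip{\Z}{\B'-\B}-D\le2\gamma\sqrt D+2\sqrt e\,\nu-D
\le\frac{4\gamma^2}{\delta}+\sup_{\tau>0}F_\tau(e),
\end{equation}
where $F_\tau(v)=vw/c-c(1-v)(1-w/\tau)$ is affine in $v$.

Since $c^2\ge1-\delta\ge2e_*/(1-e_*)$, the first inequality of \eqref{scal} gives
$F_\tau(e_*)\le0$. Since $c\ge3/4$, the second gives
\[
F_\tau(\tfrac12)=\frac c2\varphi(\tau)+\frac w2\Big(\frac1c-c\Big)
\le\frac3{20}+\frac{7\delta}{24}\le\frac9{10}\cdot\frac{1+2\delta}{6}
=\frac9{10}\Big(\frac12-e_*\Big).
\]
Hence $F_\tau(e)\le\frac9{10}(e-e_*)$ for $e\in[e_*,1/2]$. Substitute this in \eqref{pl}.
\end{proof}

\begin{lem}\label{l5}
If $e_k\le1/2$, then the next sweep of either method is well defined, the error does not increase at
any step, and $\gamma(\B_{k+1})^2\le12e_{k+1}(e_k-e_{k+1})$.
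\end{lem}
\begin{proof}
Let $Q_n$ and $Q_n^+$ be the projectors before and after the sweep. Put
\[
\B^j=Q^+_{\le j}Q_{>j}\A,\qquad d_n=\|\B^n\|^2-\|\B^{n-1}\|^2,\qquad a_n=\|(I-Q_n^+)\B^{n-1}\| .
\]
The number $d_n$ is the decrease of the squared error at step $n$.

\emph{One step.} Suppose that $\B^{n-1}$ has squared error at most $1/2$. By Lemma~\ref{l1}, the
nonzero singular values of $B=\B^{n-1}_{(n)}$ are $R_n$ in number and at least $1/\sqrt2$. Let
$C=(Q^+_{<n}Q_{>n}\A)_{(n)}$, so that $B=Q_nC$. We claim that $a_n^2\le2d_n$.

For ALS, let $V$ project onto the row space of $B$. Then $Q_n^+$ projects onto $\mathcal R(CV)$ and
$Q_nCV=B$. Therefore
\begin{equation}\label{step}
d_n\ge\|CV\|^2-\|B\|^2=\|CV-B\|^2\ge a_n^2 .
\end{equation}

For HOOI, put $\ell=\|\A_{(n)}-C\|^2$. Then $\sigma_{R_n}(C)^2\ge1-\ell$ and
$\sigma_{R_n+1}(C)^2\le1/2-\ell$. Take the principal vectors of $\mathcal R(Q_n^+)$ and
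$\mathcal R(Q_n)$, and set $f_a=\|C^Tp_a\|^2$ and $g_a=\|C^Tq_a\|^2\le f_a/2$. Since
$p_a^TCC^Tq_a=0$,
\[
a_n^2=\sum_a\sin^2\theta_a\,(f_a\cos^2\theta_a+g_a\sin^2\theta_a)
\le2\sum_a\sin^2\theta_a\,(f_a-g_a)=2d_n .
\]
This proves the claim. By induction, every $\B^j$ has squared error at most $1/2$.

\emph{Movement during the sweep.} Let
$\vartheta_n=\|(I-Q_n^+)Q_n\|_2=\|(I-Q_n)Q_n^+\|_2$. The bound on the singular values of $B$ gives
$\vartheta_n^2\le2a_n^2$. Splitting along $Q^+_{<n}Q_{>n}$ and its complement, we get
\[
\|(I-Q_n^+)Q_n\A\|^2\le a_n^2+\tfrac12\vartheta_n^2\le2a_n^2 .
\]
Commuting projectors satisfy $I-\prod_nP_n\preceq\sum_n(I-P_n)$. Consequently, for every $j$,
\[
\|(I-Q^+)\B^j\|^2\le\sum_{n>j}\|(I-Q_n^+)Q_n\A\|^2\le2\sum_na_n^2,
\]
and
\[
\|Q^+(\A-\B^j)\|^2\le\tfrac12\|Q^+(I-Q^+_{\le j}Q_{>j})\|_2^2
\le\tfrac12\sum_n\vartheta_n^2\le\sum_na_n^2 .
\]
The two left-hand sides add up to $\|\B^N-\B^j\|^2$. Hence
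\begin{equation}\label{move}
\|\B^N-\B^j\|^2\le6(e_k-e_{k+1}).
\end{equation}

\emph{The gradient.} Form $Y_n$ and $V_n$ at $\B^N=\B_{k+1}$. Let $V'$ project onto the row space of
$\B^j_{(n)}$, where $j=n-1$ for ALS and $j=n$ for HOOI. The update rule gives
$Y_nV'=(I-Q_n^+)CV'=0$. By Lemma~\ref{l1},
\[
\|V_n(I-V')\|_2\le\sqrt2\,\|\B^N_{(n)}(I-V')\|\le\sqrt2\,\|\B^N-\B^j\| .
\]
With \eqref{move}, this yields $\|Y_nV_n\|^2\le12\|Y_n\|^2(e_k-e_{k+1})$. Sum over $n$ and use
$\sum_n\|Y_n\|^2=e_{k+1}$, which follows from \eqref{dec}.
\end{proof}

We can now prove the theorem. A best approximation $\B_*=P\A$ has $s_n^2\ge1-e_*$ by
Lemma~\ref{l1}. It is stationary, since by \eqref{step} an ALS step in mode $n$ lowers its squared
error by at least $\|Y_nV_n\|^2$. Thus
\[
\kappa^2\le\frac{2\sum_n\|Y_n\|^2}{1-e_*}=\frac{2e_*}{1-e_*}<1 .
\]
Theorem~\ref{t1}(a) gives uniqueness and the bound on $\|\B_k-\B_*\|$.

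Lemmas~\ref{l4} and~\ref{l5} give
$e_{k+1}-e_*\le480\,\delta^{-1}e_{k+1}(e_k-e_{k+1})$, which rearranges to \eqref{rate}.

In line 4, the singular values of $R$ are the nonzero singular values of $\B^{n-1}_{(n)}$, so they
lie in $[1/\sqrt2,\|\A\|]$. Finally, $U_n^TL=I$ and
$\|(I-Q_n)L\|_2\le\|(I-Q_n)C\|/\sigma_{R_n}(R)\le1$, so $I\preceq L^TL\preceq2I$. \qed

\section{Proof of Theorem \ref{t3}}\label{aC}

Let $\sigma=1$, and let $P\A$ be a best approximation. Define
\[
g_n=1-\|\A-Q_{\le n}\A\|^2,\qquad f_n=\|Q_{\le n}(I-P_{>n})\A\|^2,\qquad J_n=g_n(g_n-2f_n).
\]
Then $g_0=1$, $J_0=1-2e_*$, $g_N=1-e_0$ and $J_N=g_N^2$. We show by induction that
\begin{equation}\label{ind}
g_n>0,\qquad J_n\ge J_{n-1}-6\eta_n .
\end{equation}
Since $1-2e_*-6\eta>1/4$, this proves the error bound.

Assume \eqref{ind} for the indices below $n$, and write $g=g_{n-1}$, $f=f_{n-1}$ and $M=M_n$. Then
$J_{n-1}>1/4$, so $g>1/2$ and $f<g/2$. As in Lemma~\ref{l1}, $\sigma_{R_n}(M)^2\ge g$. The operator
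$P_{>n}$ acts on $M$ as right multiplication by an orthogonal projector $\Pi$, and
$f=\|M-P_nM\Pi\|^2$.

Let $M'$ be the best rank-$R_n$ approximation of $M$, and let $V$ project onto its row space. Put
\[
x=\|M-M'\|^2,\qquad g'=g-x,\qquad f'=\|M'(I-\Pi)\|^2 .
\]
Since $P_nM\Pi$ has rank at most $R_n$, we have $x\le f<g/2$. This proves
$\sigma_{R_n+1}(M)^2/\sigma_{R_n}(M)^2<1/2$, and also $g'>1/4$.

\emph{Exact truncation.} Let $W\preceq\Pi$ project onto the row space of $P_nM\Pi$, and put
$f''=\|M'(I-W)\|^2\ge f'$. Because $\operatorname{rank}W\le\operatorname{rank}V$,
\[
\|(I-V)W\|^2\le\|V(I-W)\|^2\le f''/g .
\]
It follows that
\[
f\ge\|M(I-W)\|^2=f''+x-\|(M-M')W\|^2\ge x+f''\Big(1-\frac xg\Big)\ge x+\frac{f'g'}{g}.
\]
Therefore
\begin{equation}\label{mono}
g'(g'-2f')\ge(g-x)^2-2g(f-x)=J_{n-1}+x^2 .
\end{equation}
In particular, $f'<1/2$.

\emph{Inexact truncation.} Apply Theorem~\ref{t1}(a) with $N=2$ to the matrix $M$, for which
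$\kappa<1/\sqrt2$. With \eqref{tol}, it gives $\|Q_nM-M'\|\le2\eta_n$. Since
$f_n=\|Q_nM(I-\Pi)\|^2$, we obtain
\[
f_n\le f'+2\sqrt2\,\eta_n+4\eta_n^2,\qquad 0<g'-\eta_n^2\le g_n\le g'\le1 .
\]
By \eqref{mono} and $\eta_n\le1/72$,
\[
J_n\ge g'(g'-2f')-4\sqrt2\,\eta_n-10\eta_n^2\ge J_{n-1}-6\eta_n .
\]
This completes the induction. \qed

\end{document}
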